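# How Much Ex-Ante Coordination Does a Team Need? An Approximate Kuhn Theorem with a Sharp Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a team that faces an opponent in a zero-sum extensive-form game. The team coordinates by secretly drawing, before play, one of $n$ profiles of independent randomized strategies. Known general bounds on $n$ grow with the game tree. We show that when members see each other's moves, $n$ can be bounded in terms of their private information alone. Suppose member $i$ has $k_i$ possible types, and let $d=\sum_i(k_i-1)$. Then every correlated strategy is matched, up to a factor $1-\epsilon$ at every leaf, by a uniform mixture of $O(d^2/\epsilon)^d$ profiles. The bound does not depend on the horizon, the number of actions, or the opponent's information, and it holds in infinite games. We also prove that the exponent is exact: for each fixed $d\ge1$, the worst-case loss from allowing only $n$ profiles is $\Theta(n^{-1/d})$. A bounded number of moves hidden from teammates costs only a factor polylogarithmic in $1/\epsilon$. As an application, a number of profiles that depends only on $\epsilon$ suffices for collusion in three-player one-card poker, for every deck and betting structure.

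## 1 Introduction

Kuhn's theorem says that a player with perfect recall never has to randomize in advance, because independent coin tosses during play can reproduce any distribution over plans (Kuhn 1953). This fails for a team whose members hold different information. Two colluding poker players gain from agreeing on a random signaling convention that their opponent does not know. The best strategy of this kind is called a *team-maxmin equilibrium with coordination device* (TMECor) (Celli and Gatti 2018).

In this paper, we ask how large that device must be. Farina et al. (2020) computed optimal team strategies under a cap $n$ on the number of profiles the device can draw. They found that two or three profiles often came close to the TMECor value, even in games with thousands of leaves. Their theoretical guarantee, in contrast, requires $n$ to grow with the game. Is that growth necessary?

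There is a reason to expect so. The opponent watches the team play and can learn about the secret from every move, so a long game might exhaust any fixed secret. We show that this does not happen when teammates observe each other's moves. The size of the secret is governed by
$$d=\sum_i (k_i-1),$$
where $k_i$ is the number of private types of member $i$.

First, we prove that $O(d^2/\epsilon)^d$ profiles reproduce any correlated strategy within error $\epsilon$, simultaneously against all opponents and for all payoffs. This extends Kuhn's theorem, which covers $d=0$. Second, we prove a matching lower bound. For payoffs in $[0,1]$, the worst-case loss from a cap of $n$ profiles lies between
$$\frac{1}{24d}\,n^{-1/d}\qquad\text{and}\qquad 208\,d^2\,n^{-1/d}.$$
So the worst-case length of the shared secret is $d\log_2(1/\epsilon)\pm O(d\log 2d)$ bits, however long the game is. Finally, we show that the exponent does not change when a bounded number of moves are hidden from teammates. All three results hold for any number of members.

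## 2 Preliminaries: Extensive-Form Team Games

A team with members $1,\dots,m$ plays a finite zero-sum extensive-form game against an opponent. Every player has perfect recall, and the team's utility lies in $[0,1]$.

**Types and common histories.** Member $i$ has a set $\Theta_i$ of $k_i$ types, and $\Theta=\prod_i\Theta_i$. The histories that the members observe in common form a rooted tree $H$. Each internal node $h$ is of one of two kinds.

- At an *outside node*, chance or the opponent determines the next common observation.
- At a *node of member $i$*, the outgoing edges are her actions. A partition $\mathcal P_h$ of $\Theta_i$ describes what she knows about her type at $h$.

A member's partitions get finer along each path, so cards may be dealt during play.

**Definition 1.** The game has *open moves* if it has such a description with two properties.

1. The information sets of the members correspond to distinct pairs $(h,P)$ with $P\in\mathcal P_h$.
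2. Each node $z$ of the game has a pair $(\theta(z),h(z))\in\Theta\times H$ such that the team's moves before $z$ are those on the path to $h(z)$, each taken at the cell containing the mover's type in $\theta(z)$.

Its *dimension* is $d=\sum_i(k_i-1)$.

Poker and Liar's dice have open moves. We assume nothing about the distribution of types or about what the opponent sees.

**Correlated strategies.** A *pure profile* chooses an action at every pair $(h,P)$. A *correlated strategy* $\mu$ is a distribution over pure profiles. Its *realization* $r_\mu(\theta,h)$ is the probability that the drawn profile takes every team action on the path to $h$ when the types are $\theta$. Against a fixed opponent strategy, the probability of a leaf $z$ is $r_\mu(\theta(z),h(z))$ times a factor that does not depend on $\mu$.

Some actions may be illegal for some types, as in Bridge. We treat them as legal. At the end, any probability placed on them can be moved to legal actions, which preserves all our lower bounds on the realizations of the game's nodes.

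**Product plans.** A *product plan* consists of one behavioral strategy per member, with all randomization independent. For two members, it is *semi-randomized* if one of the two strategies is deterministic. Both notions appear, in correlation-plan form, in Farina et al. (2020). An *$n$-plan strategy* is a mixture of at most $n$ product plans. The index of the drawn plan is known to the members and hidden from the opponent.

## 3 TMECor with Few Plans and Prior Work

Let $v_n$ be the largest expected utility that an $n$-plan strategy guarantees against a best-responding opponent. Let $v_\infty$ be the same quantity for arbitrary correlated strategies. Thus $v_1$ is the team-maxmin value without coordination, and $v_\infty$ is the TMECor value.

**Prior support bounds.** Celli and Gatti (2018) show that some TMECor uses at most as many pure profiles as the opponent has sequences. Farina et al. (2020) use Carathéodory's theorem to bound the number of semi-randomized plans by the number of relevant sequence pairs plus one. Sampling (Althöfer 1994; Lipton and Young 1994) gives loss $\epsilon$ with $O(\epsilon^{-2}\log|\Pi|)$ pure profiles, where $\Pi$ is the opponent's set of pure plans. Here $\log|\Pi|$ can be linear in the size of the tree.

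Support bounds for correlated equilibria in normal form also grow with the game (Soleymani et al. 2026). Cacciamani et al. (2021) learn team strategies that use a fixed number of shared signals. To our knowledge, no bound in terms of the types alone was known.

**Shared randomness in communication.** Newman (1991) reduces the shared randomness of a protocol when only its answer matters. Here the opponent sees the entire play, and we must preserve its distribution. Gossner and Tomala (2007) and Cuff (2013) study secret correlation against an opponent in repeated play, where it is measured as a rate per repetition.

**Prior techniques.** We track the set of type profiles that are consistent with the team's moves. This idea comes from the common-information approach (Nayyar, Mahajan, and Teneketzis 2013) and its versions for team games (Carminati et al. 2022; Zhang, Farina, and Sandholm 2023). The coordinator in the team-game versions makes a fresh shared draw at every move. Our allocation of plans by cumulative probability resembles the interval algorithm of Han and Hoshi (1997). Our main lower bound uses a fooling-set argument (Kushilevitz and Nisan 1997).

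## 4 A Bound Independent of the Size of the Game

Our main result is the following. All proofs are in the appendices.

**Theorem 1.** Consider a game with open moves and dimension $d\ge1$. For every correlated strategy $\mu$ and every positive integer $B$, there is a uniform mixture $\nu$ of $B^d$ product plans such that
$$r_\nu(\theta,h)\ \ge\ \Big(1-\frac{104\,d^2}{B}\Big)\,r_\mu(\theta,h)\qquad\text{for all }\theta\in\Theta,\ h\in H.$$
In particular, $v_n\ge(1-208\,d^2n^{-1/d})\,v_\infty$ for every $n$.

The mixture does not depend on the payoffs or on the opponent. With $B=\lceil104d^2/\epsilon\rceil$, the distributions over leaves induced by $\nu$ and $\mu$ are within total variation distance $\epsilon$, against every opponent strategy.

The proof is constructive. Given $\mu$ as a weighted list of pure profiles, it uses a number of arithmetic operations polynomial in $|H|$, $B^d$, and the length of the list.

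### 4.1 The Construction

Call a move *pooling* if all types that are still possible choose the same action, and *separating* otherwise. Randomizing among pooling moves needs no shared secret, since the mover can toss a private coin and her teammates see the result. A separating move eliminates a type, so each play contains at most $d$ of them.

The difficulty is that the time of a separating move may itself be secret, and may be spread over arbitrarily many steps. We cannot round it to a coarse grid, because the team may have to act on the information at exactly that step.

Instead, for each way of splitting the types, we keep a small reserve of plans in which the split has already happened. We spend the reserve at exactly the times that $\mu$ requires. We refill it by letting other plans separate gradually, using private coins. The plans in reserve offset the effect of this on the team's observable behavior. The loss is therefore the standing size of the reserves, and it does not accumulate over time.

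### 4.2 Infinite Games and Poker

Since the bound does not involve the horizon, a finite device suffices for infinite play.

**Corollary 1.** The realization bound of Theorem 1 also holds when the game tree and $H$ are infinite and finitely branching, for every Borel distribution $\mu$ over pure profiles. Against every opponent strategy, and for every bounded nonnegative Borel utility, $\nu$ earns at least $1-104d^2/B$ times as much as $\mu$.

In poker with ordered hands, the dependence on the deck disappears too. In a *one-card poker game*, two members and the opponent each receive one card, uniformly without replacement, from a deck of distinct ranks. They then play on an arbitrary finite public betting tree. The team's utility, normalized to $[0,1]$, depends on the betting and on the relative order of the cards. This includes three-player Kuhn poker with any number of ranks, bet sizes, and raises.

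**Corollary 2.** For every $\epsilon\in(0,1/2]$ there is $n=\exp(O(\epsilon^{-1}\log\epsilon^{-1}))$ such that $v_n\ge v_\infty-\epsilon$ in every one-card poker game.

## 5 Optimality of the Rate

The exponent in Theorem 1 cannot be improved. This holds even if the team knows the payoffs, uses unequal weights, and cares only about additive loss in value.

**Theorem 2.** Let $m\ge2$, let $k_1,\dots,k_m$ have $d\ge1$, and let $n\ge1$. There is a game with open moves and these numbers of types in which
$$v_\infty-v_n\ \ge\ \frac{n^{-1/d}}{24\,d}.$$

Exponential dependence on $d$ is needed already for constant error. A one-time pad for one of $k$ types has only $\log_2k$ bits, but a team can need $\Omega(k)$ secret bits.

**Proposition 1.** For every $k$ there is a two-member game with open moves, $k_1=k$, and $k_2=1$, in which $v_\infty-v_n\ge1/8$ for all $n\le e^{k/32}/32$.

It is also essential that both members may randomize within a plan.

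**Proposition 2.** For every $n$ there is a two-member game with open moves and $d=0$ in which $v_1\ge1/2$, while every mixture of $n$ semi-randomized plans guarantees only $0$.

## 6 Moves Hidden from Teammates

To cover simultaneous moves, as in Goofspiel, we allow *hidden nodes* in $H$. A hidden node has one child. Its owner chooses an action that her teammates do not see at that time. Realizations gain a third argument, which lists the hidden actions taken along the path.

**Theorem 3.** Suppose every path has at most $t\ge1$ hidden nodes, and each hidden node $h$ allows at most $Q\ge2$ assignments of actions to the cells of $\mathcal P_h$. For every $\epsilon\in(0,1)$ and every correlated strategy $\mu$, there is an $n$-plan strategy $\nu$ with $r_\nu\ge(1-\epsilon)r_\mu$ and
$$n\ \le\ \Big\lceil\frac{208\,d^2(t+1)}{\epsilon}\Big\rceil^{d}\cdot\Big(3Q\ln\frac{2Qt(d+1)}{\epsilon}\Big)^{t(d+1)}.$$
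The first factor is read as $1$ when $d=0$.

For fixed $d$, $t$, and $Q$, this is $\epsilon^{-d}$ up to polylogarithmic factors. Exponential dependence on $t$ is unavoidable, as Appendix B.4 shows.

## 7 Conclusions

We showed that the size of a near-optimal coordination device is controlled by what the members hide from one another, and we determined its worst-case rate. These are worst-case bounds with large constants. They show that the number of plans need not grow with the game, but they do not predict values as small as those seen in experiments.

Two quantitative questions remain. Our bounds on the loss differ by a factor polynomial in $d$. Also, when several members are informed, the game of Theorem 2 reveals their types at different times. If all types are revealed at the start, our results place the exponent of $1/\epsilon$ between $\max_i(k_i-1)$ and $d$.

## Appendix A: Theoretical Details

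### A.1 Continuation Strategies

We may assume that every open node of a member has two children. A larger choice can be replaced by consecutive binary choices with the same partition, and a node with one action can be treated as an outside node. This preserves realizations at the original nodes, for pure profiles and for product plans.

A *box* is a nonempty set $S=\prod_iS_i\subseteq\Theta$. Its dimension is $\dim S=\sum_i(|S_i|-1)$. For a node $g$, let $K(g,S)$ be the convex set of functions
$$r(\theta,h)=\Pr_{\pi\sim\mu}[\pi\text{ takes all team actions between }g\text{ and }h\text{ at }\theta],$$
as $\mu$ ranges over correlated strategies. We set $r(\theta,h)=0$ unless $\theta\in S$ and $h$ is in the subtree rooted at $g$.

The next lemma says that the team can wait, by pooling, before it starts a continuation. We call $x$ a *balance* and $z$ a *payment*.

**Lemma 1.** Let $0\le z\le x$ be functions on the subtree of $g$. Suppose that

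- $x(c)\le x(h)-z(h)$ for each child $c$ of an outside node $h$, and
- $\sum_cx(c)\le x(h)-z(h)$ at each member's node $h$, where $c$ ranges over its children.

Then for every box $T$ and all $r_h\in K(h,T)$, there is $r\in K(g,T)$ with $x(g)\,r\ge\sum_hz(h)\,r_h$.

*Proof.* We use induction on height. If $g$ is a leaf or $x(g)=z(g)$, take $r=r_g$. Otherwise, let $r^{(c)}\in K(c,T)$ be the functions obtained for the children.

Define $\tilde r\in K(g,T)$ by playing independent samples of the $r^{(c)}$ in their subtrees. If $g$ belongs to a member, all her types choose the same random child, which is $c$ with probability at least $x(c)/(x(g)-z(g))$. For both kinds of node,
$$(x(g)-z(g))\,\tilde r\ge\sum_cx(c)\,r^{(c)}.$$
Now define $r$ by $x(g)\,r=z(g)\,r_g+(x(g)-z(g))\,\tilde r$. ∎

### A.2 Proof of Theorem 1

There is nothing to prove unless $B>104d^2$. Put $\eta=104d/B$. We prove the following by induction on $e\le d$.

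**Claim.** If $\dim S\le e$ and $r\in K(g,S)$, then there are $B^e$ product plans on the subtree of $g$ whose average realization from $g$ is at least $(1-\eta)^e\,r$.

Taking $S=\Theta$, $e=d$, and $g$ the root gives the theorem, since $(1-\eta)^d\ge1-d\eta$. For the bound on $v_n$, take $B=\lfloor n^{1/d}\rfloor\ge n^{1/d}/2$.

If $e=0$, then $S=\{\theta\}$. One plan suffices: the mover at $h$ chooses child $c$ with probability $r(\theta,c)/r(\theta,h)$, or arbitrarily if the denominator is zero. If $\dim S<e$, repeat each plan for $e-1$ exactly $B$ times. So assume $\dim S=e\ge1$, and fix $\mu$ generating $r$.

**Step 1: The first separating move.** A pure profile *pools up to $h$* if it takes all team actions between $g$ and $h$ for every $\theta\in S$. Let $\lambda(h)$ be $1-\eta$ times the probability of this event. At a member's node $h$, name the children $h0$ and $h1$ so that $\lambda(h1)\le\lambda(h0)$.

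A *label* is a pair $\ell=(i,R)$ with $\emptyset\ne R\subsetneq S_i$. It divides $S$ into the boxes
$$S_\ell^1=\{\theta\in S:\theta_i\in R\},\qquad S_\ell^0=S\setminus S_\ell^1.$$
For a node $h$ of member $i$, consider the event that the profile pools up to $h$ and that the types in $S_i$ choosing $h1$ are exactly those in $R$. Let $f_\ell(h)$ be $1-\eta$ times its probability, and set $f_\ell=0$ at all other nodes. When $f_\ell(h)>0$ and $a\in\{0,1\}$, let $r_{\ell,ha}\in K(ha,S_\ell^a)$ be generated by $\mu$ conditioned on this event.

At every member's node,
$$\lambda(h)=\lambda(h0)+\lambda(h1)+\sum_\ell f_\ell(h).\tag{1}$$
A profile that plays to a node at some $\theta\in S$ either pools up to that node or has a first separating move on the way. Hence
$$(1-\eta)\,r=\lambda\,\mathbf 1_S+\sum_{h,\ell,a}f_\ell(h)\,r_{\ell,ha}.\tag{2}$$

The *neutral* behavior chooses $h1$, regardless of type, with probability
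$$p(h)=\frac{\lambda(h1)}{\lambda(h0)+\lambda(h1)}\le\frac12,$$
where $0/0=0$. Let $w(h)$ be its realization from $g$. If $w(h)=0$, then $\lambda$ and all $f_\ell$ vanish at and below $h$.

When $w(h)>0$, put $\varphi_\ell(h)=f_\ell(h)/w(h)$. Let $\Phi_\ell(h)$ be the sum of $\varphi_\ell$ along the path from $g$ to $h$, excluding $h$. By (1) and induction along the path,
$$\frac{\lambda(h)}{w(h)}=1-\eta-\sum_\ell\Phi_\ell(h).\tag{3}$$

**Step 2: Keys and groups.** We index the plans by $B^e$ *keys*. The *mass* of a set of keys at $(\theta,h)$ is the sum of their realizations divided by $B^e$.

For $\ell=(i,R)$, let $j_\ell=\min\{|R|,|S_i\setminus R|\}$ and $\delta_\ell=B^{-j_\ell}$. Both boxes $S_\ell^a$ have dimension at most $e-j_\ell$. An *$\ell$-group* is a set of $B^{e-j_\ell}$ keys, which is a fraction $\delta_\ell$ of all keys. Since $|S_i|\le B/2$,
$$\sum_\ell\delta_\ell\le\sum_{i:|S_i|\ge2}2\sum_{j\ge1}\Big(\frac{|S_i|}{B}\Big)^j\le\sum_{i:|S_i|\ge2}\frac{4|S_i|}{B}\le\frac{8d}{B}=\frac{\eta}{13}.\tag{4}$$

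We define the plans from the top down. Along each path, a key passes through at most three states, in this order.

1. A *free* key plays neutrally.
2. A key may be recruited into an *unsorted* $\ell$-group. The keys of such a group play alike, and their play depends on $\theta\in S$ only through which box $S_\ell^a$ contains $\theta$. The group thus has a well-defined mass on each box.
3. A group may be declared *sorted into* one of its two boxes at a node $v$. Its balance $x(v)$ is then its mass on that box. We postpone defining its play from $v$ onward, and specify only balances and payments that satisfy Lemma 1.

At $g$, we recruit twelve groups for each label and immediately sort six into each box. Just before the move at a node $h$ with $w(h)>0$, we recruit
$$N_\ell(h)=\Big\lceil\frac{\Phi_\ell(h)+\varphi_\ell(h)}{\delta_\ell}\Big\rceil-\Big\lceil\frac{\Phi_\ell(h)}{\delta_\ell}\Big\rceil$$
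further $\ell$-groups from the free keys.

By (3) and (4), the fraction of keys still free on arrival at a node $h$ with $w(h)>0$ is at least
$$1-\sum_\ell\big(\Phi_\ell(h)+13\delta_\ell\big)\ge\frac{\lambda(h)}{w(h)}\ge0.$$
Since $w(h0)\ge w(h)/2$, the same bound at $h0$ shows that recruitment at $h$ never runs out of keys. It also shows that
$$\text{the free keys have mass at least }\lambda(h)\text{ at }h.\tag{5}$$

**Step 3: Maintaining the reserves.** Fix a label and drop its subscript. We will arrange that the groups sorted into $S^a$ pay a total of $f(h)$ at each node $ha$. Define
$$s(h)=\delta\lceil\Phi(h)/\delta\rceil-\Phi(h)\in[0,\delta),\qquad L(h)=6\delta+s(h).$$
At each node with $w(h)>0$, after the payments there, we maintain the following invariants. All amounts are in units of $w(h)$.

- **(I1)** At most one group is unsorted. Its masses $\alpha$ on $S^0$ and $\beta$ on $S^1$ satisfy $\beta\le s$ and $\alpha+\beta\le2\delta$. If there is no such group, set $\alpha=\beta=0$.
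- **(I2)** The balances of the groups sorted into $S^0$ total $L-\alpha$. Those of the groups sorted into $S^1$ total $L-\beta$.

Both hold at $g$. At an outside node, copy all data to each child. At a member's node with $\varphi=0$, let the unsorted group play neutrally and divide each balance in the ratio $(1-p):p$. The invariants persist in both cases.

Now suppose $\varphi=\varphi(h)>0$. Let $s'$ and $L'$ be the values of $s$ and $L$ after the move. The $N$ new groups each have mass $\delta$ on both boxes. From the definitions,
$$s+N\delta=s'+\varphi,\qquad L+N\delta=L'+\varphi,\qquad N\delta\le\varphi+\delta.\tag{6}$$

*Play of the unsorted groups.* Types in $S_i\setminus R$ choose $h0$. Types in $R$ choose $h1$ with a probability that depends on the group. We set these probabilities so that the total $S^1$-mass sent to $h1$ is
$$\min\{\beta+N\delta,\ pL'+\varphi\},$$
emptying the groups one at a time in order of recruitment. This is a legal behavior: since $f(h)>0$, the set $R$ is the intersection of $S_i$ with a union of cells of $\mathcal P_h$.

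Let $\rho$ be the $S^1$-mass that these groups send to $h0$. By (I1) and (6),
$$\rho\le\max\{0,\ s'-pL'\}<\delta.\tag{7}$$
So only the last group can send any. At $h1$, sort all these groups into $S^1$. At $h0$, sort into $S^0$ those with no $S^1$-mass left.

*Division of the old balances.* By (I2) and (6), the old balances and the unsorted masses together total $L'+\varphi$ on each box. We want to divide these totals as follows.

| | Box $S^0$ | Box $S^1$ |
|---|---|---|
| Child $h0$ | $(1-p)L'+\varphi$ | $(1-p)L'$ |
| Child $h1$ | $pL'$ | $pL'+\varphi$ |

Note that $(1-p)L'\ge3\delta$. In the first row, the groups that were unsorted contribute $\alpha+N\delta\le3\delta+\varphi$ and $\rho<\delta$. In the second row, they contribute $0$ and at most $pL'+\varphi$. No entry is exceeded, so we can divide the old balances between the children to meet the table exactly.

*Payments.* At $h1$ all groups are sorted, so those sorted into $S^1$ can pay $\varphi$. At $h0$, a group that remains unsorted has $S^0$-mass at most $2\delta\le(1-p)L'$. So the groups sorted into $S^0$ can pay $\varphi$ there. In absolute units, each payment is $f(h)$.

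*The invariants.* After the payments, the totals on each box are $(1-p)L'$ at $h0$ and $pL'$ at $h1$. Changing to the units of the child gives (I2). Invariant (I1) needs checking only at $h0$, and only when $\rho>0$.

Let $\alpha^\circ,\beta^\circ$ be the masses of the remaining group before the move, so $\alpha^\circ+\beta^\circ\le2\delta$. We have $\rho\le\beta^\circ-pL'$. Indeed, if $N=0$ then $\rho=\beta^\circ-pL'-\varphi$, and if $N\ge1$ then $\beta^\circ=\delta>s'$ and (7) applies. The new masses are $\alpha'=\alpha^\circ/(1-p)$ and $\beta'=\rho/(1-p)$. Since $L'\ge2\delta$ and $L'\ge s'$,
$$\alpha'+\beta'\le\frac{2\delta-pL'}{1-p}\le2\delta,\qquad\beta'\le\frac{s'-pL'}{1-p}\le s'.$$

If $p=0$, then $w(h1)=0$. In that case we make the payments at $h1$, set all later balances to zero, and let the keys that are not sorted play arbitrarily from there on.

**Step 4: Completing the plans.** Consider an $\ell$-group $G$ sorted into a box $T$ at a node $v$, with balances $x$ and payments $z$. Whenever $z(u)>0$, we have $r_{\ell,u}\in K(u,T)$. Lemma 1 gives $r_G\in K(v,T)$ with
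$$x(v)\,r_G\ge\sum_uz(u)\,r_{\ell,u}.$$

Apply the induction hypothesis to $r_G$ with parameter $e-j_\ell$. Assign the resulting $B^{e-j_\ell}$ plans to the keys of $G$ on the subtree of $v$. These keys all have the same realization at $(\theta,v)$, and it is constant over $\theta\in T$. So the mass of $G$ on that subtree is at least
$$(1-\eta)^{e-1}\sum_uz(u)\,r_{\ell,u}.$$

Along any path, a key joins at most one group and is sorted at most once. Hence the plans are well defined, and at every node the contributions of the free keys and the sorted groups add up. By (5), Step 3, and (2), the total mass is at least
$$\lambda\,\mathbf 1_S+(1-\eta)^{e-1}\sum_{h,\ell,a}f_\ell(h)\,r_{\ell,ha}\ \ge\ (1-\eta)^e\,r.$$
This proves the claim and the theorem. ∎

**Number of operations.** Every strategy in the recursion pools for a while and then, from some node $u$, follows a profile $\pi$ in the original support. It is described by its waiting balances and one weight per pair $(u,\pi)$. At each node and recursion depth, the calls that start there use disjoint sets of keys. So there are at most $(d+1)B^d|H|$ calls, and each uses polynomially many operations.

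### A.3 Proofs of the Corollaries

*Proof of Corollary 1.* The set of $B^d$-tuples of product plans is a product of simplices, so it is compact. The tuples that satisfy the inequality of Theorem 1 up to depth $T$ form a closed set. This set is nonempty, by Theorem 1 applied to the truncated tree. The sets decrease with $T$, so some tuple lies in all of them.

Fix an opponent strategy. The inequality between the two laws of play holds on every cylinder set, and hence on finite disjoint unions of cylinders. The monotone class theorem extends it to all Borel sets, and integration gives the claim about utilities. ∎

*Proof of Corollary 2.* Let $k=\lceil12/\epsilon\rceil$, and let the deck have $D$ ranks. If $D\le k$, apply Theorem 1 with $d\le2k$. Otherwise, divide the ranks into $k$ intervals, each of size at most $2D/k$.

Define an auxiliary game in which the three cards are independent and uniform. Its utility $u'$ equals the original utility $u$ when the cards lie in different intervals, and is $0$ otherwise. The second case has probability at most $6/k$. Every deal of the first kind is at least as likely in the original game. So, for all strategies, the expected utilities satisfy
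$$u'\le u\le u'+\epsilon/2.$$

Let $\mu$ be a TMECor of the original game. Let the device also draw, independently for each member and interval, a uniform representative card. Each member plays as though she held the representative of her interval. This leaves $u'$ unchanged against every opponent strategy, because the cards are independent and $u'$ depends on them only through their intervals.

The new strategy uses $k$ types per member. Apply Theorem 1 to it with error $\epsilon/2$, obtaining $\nu$. Against every opponent strategy,
$$u(\nu)\ge u'(\nu)\ge u'(\mu)-\epsilon/2\ge u(\mu)-\epsilon.$$
In both cases, $O(k^2/\epsilon)^{2k}$ plans suffice. ∎

### A.4 Proof of Theorem 3

A member remembers her earlier hidden actions. In a pure profile they are determined by her plan and her current cell, so pure profiles still assign actions to pairs $(h,P)$. The sets $K(g,S)$ are defined as before, with the extra argument listing hidden actions. Pooling refers only to open moves.

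**Lemma 2.** For $Q\ge2$ and $0<\gamma\le1/2$, there is a distribution on a set $\Omega$ of at most $3Q\ln(Q/\gamma)$ points with the following property. For every distribution $(p_q)$ on at most $Q$ outcomes, some function on $\Omega$ takes each value $q$ with probability at least $(1-\gamma)p_q$.

*Proof.* Let $J=\lceil Q\ln(Q/\gamma)\rceil$ and $\zeta=(1-1/Q)^J\le\gamma/Q$. Take points of weight $(1-1/Q)^j/Q$ for $0\le j<J$, and $Q$ further points of weight $\zeta$. There are $J+Q\le3Q\ln(Q/\gamma)$ points, of total weight at most $1+\gamma$.

View the $p_q$ as demands and assign the first $J$ points in order. Before point $j$, the unmet demand totals $(1-1/Q)^j$. Some outcome therefore has unmet demand at least the weight of that point, and we assign the point to it. Afterwards, each unmet demand is at most $\zeta$ and is covered by one further point. Normalizing the weights finishes the proof. ∎

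Call $r\in K(g,S)$ *steady* if it is generated by a strategy with the following property. For each hidden node $h$, all profiles in the support that pool up to $h$ use the same assignment $q_h$ at $h$.

**Lemma 3.** Suppose each path from $g$ has at most $t$ hidden nodes. For every $r\in K(g,S)$ there are steady $r_\omega\in K(g,S)$, indexed by $\omega\in\Omega^t$, with $\mathbb E_\omega r_\omega\ge(1-\gamma)^t\,r$.

*Proof.* We use induction on height, the case of a leaf being trivial. At an outside node, treat the subtrees independently.

At an open node, keep the distribution of the assignment at $g$, and keep the continuations of the profiles that separate there. For each child, apply the induction hypothesis to the conditional continuation of the profiles that pool into it.

At a hidden node, use $\omega_1$ and Lemma 2 to select the assignment $q$. Then apply the induction hypothesis, with $(\omega_2,\dots,\omega_t)$, to the continuation conditioned on $q$. ∎

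*Proof of Theorem 3.* Set
$$\gamma=\frac{\epsilon}{2t(d+1)},\qquad B=\max\Big\{1,\Big\lceil\frac{208d^2(t+1)}{\epsilon}\Big\rceil\Big\},\qquad\eta=\frac{104\,d(t+1)}{B}.$$
We prove the Claim of Appendix A.2 with the factor $(1-\eta)^e(1-\gamma)^{t(e+1)}$. The plans are now indexed by a uniform key in $\{1,\dots,B^e\}$ together with $t(e+1)$ independent samples from $\Omega$.

Use the first $t$ samples to select a steady $r_\omega$, which costs a factor $(1-\gamma)^t$. If $e=0$, one product plan realizes $r_\omega$: it plays $q_h$ at hidden nodes and the conditional probabilities at open nodes.

If $e\ge1$, apply Steps 1–4 to $r_\omega$. By steadiness, (2) still holds, where each term uses the assignments $q_h$ at the hidden nodes passed while pooling. At a hidden node $h$, all free and unsorted keys play $q_h$. We then discard all existing groups and set their later balances to zero. At the child of $h$, we recruit twelve new groups per label, as at $g$, and restart the counters used for recruitment and for the invariants.

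Lemma 1 still applies, since no balance crosses a hidden node. Identity (3) holds with the sums $\Phi_\ell$ taken over the whole path. There are at most $t+1$ starts on a path, so the fraction of keys recruited is at most
$$\sum_\ell\big(\Phi_\ell+13(t+1)\delta_\ell\big).$$
The new value of $\eta$ therefore gives (5).

In Step 4, a sorted $\ell$-group needs $t(e-j_\ell+1)\le te$ samples. It takes them from the $te$ remaining ones, which have not affected its earlier play. This completes the induction.

For $e=d$, the relative loss is at most $d\eta+t(d+1)\gamma\le\epsilon$. The number of plans is $B^d|\Omega|^{t(d+1)}$. ∎

## Appendix B: Game Instances

In each game below, the opponent moves once, at the start. He chooses a set $F$ without observing anything, and the team does not see his choice. We write $[M]=\{1,\dots,M\}$.

### B.1 A Timing Game (Theorem 2)

**Rules.** Let $M=\lceil(2n)^{1/d}\rceil$, so that $n\le M^d/2$ and $M\le3n^{1/d}$. The opponent chooses $F\subseteq[M]^d$ with $|F|\le M^d/2$.

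Distinguish a type $*$ in each $\Theta_i$. The game has one round for each of the $d$ pairs $(i,j)$ with $j\in\Theta_i\setminus\{*\}$, and rounds with the same $i$ are consecutive. In round $\ell=(i,j)$, member $i$ is the *sender*. The *caller* is member 2 if $i=1$, and member 1 otherwise.

Chance selects $\theta^0=(*,\dots,*)$ with probability $1/2$. For each round $\ell=(i,j)$, it selects with probability $1/(2d)$ the profile $\theta^\ell$ in which member $i$ has type $j$ and everyone else has type $*$. A member learns her type at the start of the first round in which she is the sender.

A round has up to $M$ steps. In each step, the sender either *stops*, which ends the game, or waits. If she waits, the caller either *calls*, which ends the round, or waits. If step $M$ passes without a call, the game ends. All these moves are open.

The team's utility is its score divided by $M$. Under $\theta^\ell$, it scores $\sigma$ if the sender stops at step $\sigma$ of round $\ell$. Under $\theta^0$, if the rounds end in calls at steps $\tau=(\tau_1,\dots,\tau_d)$, it scores
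$$M+1-\frac1d\sum_\ell\tau_\ell-\frac{\mathbf 1[\tau\in F]}{2d}.$$
All other outcomes score $0$. Every score lies in $[0,M]$.

**Pure profiles.** Ignore for now the penalty involving $F$. A pure profile that does not complete all rounds under $\theta^0$ has expected score at most $M/2$.

Suppose instead that it completes them with call times $\tau$. Under $\theta^\ell$, play is the same as under $\theta^0$ until the sender of round $\ell$ learns her type. From then through round $\ell$, she can depart from that play only by stopping. So the score $\sigma_\ell$ under $\theta^\ell$ is at most $\tau_\ell$, and the expected score is
$$\frac{M+1}{2}-\frac1{2d}\sum_\ell(\tau_\ell-\sigma_\ell).$$

Call the profile *$\tau$-tight* if $\sigma_\ell=\tau_\ell$ for all $\ell$. Tight profiles have expected score $(M+1)/2$, and all others have at least $1/(2d)$ less.

For every $\tau$ there is a $\tau$-tight profile. In round $\ell=(i,j)$, the sender stops at step $\tau_\ell$ if her type is $j$ and otherwise waits, and the caller calls at step $\tau_\ell$. Drawing $\tau$ uniformly, and now counting the penalty, gives
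$$Mv_\infty\ge\frac{M+1}2-\frac1{8d}.\tag{8}$$

**Product plans.** Being $\tau$-tight specifies the whole play under each of the $d+1$ deals. It is therefore an intersection $A_\tau\cap B_\tau$. Here $A_\tau$ says that member 1's plan agrees with those plays, and $B_\tau$ says the same of the other members' plans.

Suppose $\tau$ and $\tau'$ first differ in round $\ell=(i,j)$, with $\tau_\ell<\tau'_\ell$. Consider step $\tau_\ell$ of that round, which follows the same history in both cases. The sender of type $j$ stops under $\tau$ and waits under $\tau'$. Under $\theta^0$, the caller calls under $\tau$ and waits under $\tau'$. Exactly one of these two players is member 1. Hence the events $A_\tau$ are pairwise disjoint, and so are the events $B_\tau$.

Fix a product plan, and let $a_\tau,b_\tau$ be the probabilities of these events. Choose $\tau^*$ maximizing $a_\tau$. No profile in $A_{\tau^*}\cap B_\tau$ with $\tau\ne\tau^*$ is tight. By independence,
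$$\sum_{\tau\ne\tau^*}a_\tau b_\tau\le a_{\tau^*}\sum_{\tau\ne\tau^*}b_\tau\le\Pr[\text{the profile is not tight}].\tag{9}$$

Given an $n$-plan strategy, let $F$ consist of the vectors $\tau^*$ of its plans. Let $q$ be the overall probability of a profile that is not tight. By (9), with probability at least $1-2q$ the profile is $\tau$-tight for some $\tau\in F$. Therefore
$$Mv_n\le\frac{M+1}2-\frac q{2d}-\frac{1-2q}{4d}=\frac{M+1}2-\frac1{4d}.$$
Together with (8), this gives $v_\infty-v_n\ge1/(8dM)\ge n^{-1/d}/(24d)$. ∎

### B.2 A Subset Game (Proposition 1)

The opponent chooses a family $F$ of at most $2^k/16$ subsets of $[k]$. Member 1 receives a uniform type $x\in[k]$ and announces one bit. Member 2 then announces a set $T\subseteq[k]$. The team gets $1$ if $x\in T$ and $T\notin F$, and $0$ otherwise.

The device can draw a uniform function $c:[k]\to\{0,1\}$. Member 1 announces $b=c(x)$, and member 2 announces $c^{-1}(b)$. Given $x$, this set is uniform among the $2^{k-1}$ sets containing $x$. So $v_\infty\ge7/8$.

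For a product plan, let $a_b(x)$ be the probability that type $x$ announces $b$. Call $T$ *good* for this plan and the bit $b$ if
$$\sum_{x\in T}a_b(x)>\frac12\sum_{x\in[k]}a_b(x)+\frac k8.$$
By Hoeffding's inequality, at most a fraction $e^{-k/32}$ of all sets are good. If $n\le e^{k/32}/32$, the opponent can put in $F$ all good sets for all $n$ plans and both bits. Each plan then wins with probability at most
$$\frac1k\sum_{b\in\{0,1\}}\Big(\frac12\sum_xa_b(x)+\frac k8\Big)=\frac34.\qquad∎$$

### B.3 A Game without Private Information (Proposition 2)

Let $M=2n$. The opponent chooses $F\subseteq[M]^2$ with $|F|\le M^2/2$. The two members, in turn, each announce an element of $[M]$. The team gets $1$ if the pair is outside $F$, and $0$ otherwise.

Independent uniform choices guarantee $1/2$. A semi-randomized plan can produce at most $M$ pairs. So the opponent can cover all pairs produced by $n$ such plans. ∎

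### B.4 A Matching Game with Hidden Moves

Each of two members secretly writes $s\ge2$ bits, so $d=0$, $Q=2$, and $t=2s$. The opponent chooses a set $F$ of at most $2^s/4$ strings. The team gets $1$ if the two strings are equal and lie outside $F$, and $0$ otherwise.

A common uniform string guarantees $3/4$. For a product plan, let $\tau^*$ be member 1's most likely string. As in (9), matching on a string other than $\tau^*$ is no more likely than failing to match, so it has probability at most $1/2$. If $n\le2^s/4$, the opponent can put every plan's $\tau^*$ in $F$, and then $v_n\le1/2$. Hence loss below $1/4$ requires more than $2^{t/2}/4$ plans. ∎
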